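\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Di}{\mathbb{D}}
\newcommand{\mc}{\mathcal}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the instability of solution families of relaxed one-sided Lipschitz inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Lipschitz differential inclusion in $\R^d$ with convex compact images and a negative
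relaxed one-sided Lipschitz constant in which the Lipschitz constant of every continuous family of
solutions with respect to the initial value grows exponentially, although the solution sets contract
exponentially. The obstruction is topological. From this construction, we obtain a continuous relaxed
one-sided Lipschitz differential inclusion whose solution map has no Lipschitz selection on any time
interval, and a relaxed one-sided Lipschitz mapping in Hilbert space whose inverse is Lipschitz but has no
Lipschitz selection. Even H\"older selections with exponents close to one fail to exist.
\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz property, differential inclusion, algebraic inclusion,
parameterization, Lipschitz selection, mapping degree.

{\bf AMS(MOS) subject classifications:} 34A60, 47H04, 54C65, 55M25.

\section{Introduction}

Donchev introduced the relaxed one-sided Lipschitz (ROSL) property in \cite{Donchev:96} as a substitute
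for Lipschitz continuity in the theory of differential inclusions. Its main consequence is the
Filippov-type theorem of Donchev and Farkhi \cite{Donchev:Farkhi:98}. If $F$ is continuous and $l$-ROSL with
convex compact images and linear growth, then for every solution $x$ of $\dot x\in F(x)$ and every other
initial value, there is a solution $x'$ with this initial value and
\begin{equation}\label{filippov}
|x(t)-x'(t)|\le e^{lt}|x(0)-x'(0)|.
\end{equation}
A parallel theory exists for the algebraic inclusion $y\in F(x)$ with $l<0$. It was developed by Beyn and Rieger
\cite{Beyn:Rieger:10,Beyn:Rieger:15} in $\R^d$ and by Rieger and Weth \cite{Rieger:Weth} in Hilbert spaces, and it
shows that the multivalued inverse $F^{-1}$ is $-\frac1l$-Lipschitz.

These theorems match one given solution with one other solution. They do not say whether solutions
can be chosen for all data simultaneously in a stable way. This would be the case if $F$ were the union of
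single-valued $l$-one-sided Lipschitz functions, and Rieger and Weth show that such a parameterization of $F$
induces a Lipschitz parameterization of $F^{-1}$. They leave open whether such parameterizations, or at least
such selections, exist in general (see \cite[Sections 1, 5 and 6]{Rieger:Weth}). Baier and Farkhi
\cite{Baier:Farkhi:13} obtained selections with the same constant for scalar mappings and for mappings satisfying a
stronger condition based on the Demyanov difference. For Lipschitz mappings in $\R^d$, the Steiner point provides
Lipschitz selections (see \cite[Chapter 9]{Aubin:Frankowska:90}), but the resulting estimates ignore the constant $l$.
Eberhard, Mordukhovich and Rieger \cite{EMR:19} gave a formula for $F^{-1}$ and pointed out how little is known about
its regularity.

A mapping without one-sided Lipschitz selections would not settle the underlying stability question.
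A selection could be one-sided Lipschitz in a different metric, expansion at one time could be compensated by
contraction at another, and a stable family of solutions need not be generated by a selection of $F$ at all.

\medskip

In the present paper we show that stable families of solutions need not exist, however they are generated.
Section \ref{section:preliminaries} contains notation and elementary facts. In Section \ref{section:degree}, we prove
that a composition of convex-valued Lipschitz mappings can force a mapping degree that is far larger than
the Lipschitz constants would allow for single-valued mappings. In Section \ref{section:flows}, we turn such a
composition into an autonomous, globally Lipschitz and $(-1)$-ROSL differential inclusion in some $\R^d$ such that
\emph{every} family $x(t,\xi)$ of solutions that is continuous in the initial value $\xi$ near the origin satisfies
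\[
\Lip x(j\tau,\cdot)\ge 2^{j-1}\quad\text{for all}\ j\in\N,
\]
where $\tau>0$ is as small as we like. This should be compared with \eqref{filippov} for $l=-1$.
A change of time yields a H\"older continuous ROSL inclusion whose solution map has no Lipschitz selection, and no
H\"older selection with exponent close to one, on any time interval. In particular, this inclusion has no
one-sided Lipschitz selection or parameterization with any constant, even if the scalar product is changed and
auxiliary state variables are added. In Section \ref{section:inverses}, we prove the corresponding result for the
inverses studied in \cite{Rieger:Weth}.

Two ideas are borrowed from geometry. The comparison of degrees with Lipschitz constants, and the packing of many
small spheres to produce a large degree, are taken from Gromov \cite{Gromov:78}. Enlarging a metric in many small steps at
increasing frequencies is an idea of Nash \cite{Nash:54}.

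\section{Preliminaries}\label{section:preliminaries}

Let $X$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.
We write $B(R)$ for the closed ball of radius $R$ about the origin, $\mc{CC}(X)$ for the nonempty convex compact
subsets of $X$, and $d_H$ for the Hausdorff distance. For $M\in\mc{CC}(X)$, we let $\Proj(x,M)$ be the point
of $M$ nearest to $x$, and we set $\sigma(v,M):=\max_{y\in M}\langle y,v\rangle$. Continuity, H\"older continuity and
the least Lipschitz constant $\Lip F\in[0,\infty]$ of a multivalued mapping refer to $d_H$. A mapping is called bounded
if all its images lie in one ball. Matrices carry the Frobenius norm.

\begin{definition}
A mapping $F:X\to\mc{CC}(X)$ is called $l$-ROSL if for all $x,x'\in X$ and $y\in F(x)$, some $y'\in F(x')$ satisfies
\[
\langle y'-y,x'-x\rangle\le l|x'-x|^2.
\]
A single-valued mapping with this property is called $l$-one-sided Lipschitz.
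\end{definition}

\begin{definition}
Let $F:\R^d\to\mc{CC}(\R^d)$, let $U\subset\R^d$, and let $I=[0,t^*]$ or $I=[0,\infty)$.
A solution family of $F$ on $I\times U$ is a function $x:I\times U\to\R^d$ such that for every $\xi\in U$, the function
$x(\cdot,\xi)$ is locally absolutely continuous and
\[
\dot x(t,\xi)\in F(x(t,\xi))\quad\text{for a.e.}\ t\in I,\qquad x(0,\xi)=\xi.
\]
The family is called continuous if $x(t,\cdot)$ is continuous for every $t\in I$.
\end{definition}

A solution family is thus an arbitrary selection of the solution map. No semigroup property is required.
The following facts are standard.

\begin{lemma}\label{elementary}
\begin{itemize}
\item[a)] For nonempty compact $M,M'\subset\R^d$, we have $d_H(\co M,\co M')\le d_H(M,M')$.
\item[b)] The function $\Proj:\R^d\times\mc{CC}(\R^d)\to\R^d$ is continuous.
\item[c)] A mapping $F:\R^d\to\mc{CC}(\R^d)$ is $l$-ROSL if and only if
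\[\sigma(v,F(x+v))-\sigma(v,F(x))\le l|v|^2\quad\text{for all}\ x,v\in\R^d.\]
If $F$ is continuous, and locally Lipschitz on $\R^d\setminus\{0\}$, this holds if and only if
$\langle\nabla_x\sigma(v,F(x)),v\rangle\le l|v|^2$ for every $v$ and almost every $x$.
\end{itemize}
\end{lemma}

Let $S^2\subset\R^3$ be the unit sphere. For a continuous function $y:S^2\to\R^3\setminus\{0\}$, we denote by $\deg y$ the
Brouwer degree of $y/|y|$.

\begin{lemma}\label{degree:bound}
Let $y:S^2\to\R^3$ satisfy $|y|\ge\frac12$.
\begin{itemize}
\item[a)] If $y$ is $K$-Lipschitz, then $|\deg y|\le4K^2$.
\item[b)] If $|y(p)-y(p')|\le K|p-p'|^\alpha$ for all $p,p'\in S^2$, where $K\ge1$ and $\alpha\in(0,1]$, then
$|\deg y|\le C_\alpha K^{2/\alpha}$ with a constant $C_\alpha$ depending only on $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
In case a), the function $y/|y|$ is $2K$-Lipschitz, and its degree is the mean value of its Jacobian.
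In case b), we mollify $y$ over spherical caps of radius $(4K)^{-1/\alpha}$. This yields a function $\tilde y$ with
$|\tilde y-y|\le\frac14$ and $\Lip\tilde y\le C(4K)^{1/\alpha}$, where $C$ is an absolute constant. Hence
$\deg y=\deg(2\tilde y)$, and a) applies to $2\tilde y$.
\end{proof}

We will use three classical theorems. By Nash's theorem \cite{Nash:56}, every smooth closed Riemannian manifold has a smooth
isometric embedding into some $\R^m$. By Kirszbraun's theorem \cite{Kirszbraun:34}, a Lipschitz function from a subset of a
Euclidean space into a Euclidean space extends to the whole space with the same constant. Finally, the homotopy group
$\pi_3(S^2)$ is infinite cyclic (see \cite[Section 4.2]{Hatcher:02}).

\section{A degree theorem for convex-valued mappings}\label{section:degree}

\begin{definition}
A chain consists of finite-dimensional Euclidean spaces $E_0,\ldots,E_n$ with $n\ge2$ and $E_0=E_n=\R^3$, numbers
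$L_1,\ldots,L_n\ge1$, and bounded $L_i$-Lipschitz mappings
\[T_i:E_{i-1}\to\mc{CC}(E_i),\quad i=1,\ldots,n,\]
such that all images of $T_n$ lie in $B(1)$. We write $\Pi:=L_1\cdots L_n$.
\end{definition}

If a chain of single-valued mappings takes $S^2$ to $S^2$, then its degree is at most $\Pi^2$ in absolute value.
The main result of this section states that no bound of this type holds for convex-valued mappings.

\begin{theorem}\label{degree:theorem}
For every $\Gamma>0$, there exist a chain, an integer $D\ge\Gamma\Pi^2$ and a number $\kappa\in(0,1]$ with the following property.
If $y_i:S^2\to E_i$, $i=0,\ldots,n$, are continuous functions with
\[
|y_0|\ge\tfrac12\quad\text{and}\quad\dist(y_i,T_i(y_{i-1}))\le\kappa\quad\text{on}\ S^2\ \text{for}\ i=1,\ldots,n,
\]
then $|y_n|\ge\frac12$ on $S^2$ and $|\deg y_n|=D\,|\deg y_0|$.
\end{theorem}

The proof takes place on a space of flat tori. Let $\T^2:=\R^2/\Z^2$, let $GL^+$ be the set of real $2\times2$ matrices with
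positive determinant, and equip $\mc N:=\T^2\times GL^+$ with the Riemannian metric
\begin{equation}\label{metric}
\|(\dot x,\dot A)\|_{(x,A)}^2:=|A\dot x|^2+|\dot A|^2.
\end{equation}
We denote the singular values of $A$ by $s_1(A)\le s_2(A)$, and for $\Lambda>1$, we set
\begin{align*}
\mc A_\Lambda&:=\{A\in GL^+:\ \tfrac12\le s_1(A)\le s_2(A)\le2\Lambda\},\\
\mc A_\Lambda^*&:=\{A\in\mc A_\Lambda:\ \det A\ge\Lambda/2\}.
\end{align*}
Moreover, we write $e_\phi:=(\cos\phi,\sin\phi)$ and $e_\phi^\perp:=(-\sin\phi,\cos\phi)$, and $P_\phi$ denotes the orthogonal
projector onto $\R e_\phi^\perp$.

\begin{remark}
The idea is as follows. A point of $\mc N$ must make a small step in a direction of its choice, and its torus is then
stretched in the perpendicular direction. A neighboring point can make up for the stretching by turning its own step slightly,
so that this multivalued operation is nonexpansive. On the other hand, every choice increases the area of the torus, and so
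does every convex combination of choices. Lemma \ref{stretching} accumulates this gain in area, and Lemma \ref{bubbles}
converts area into degree.
\end{remark}

\begin{lemma}\label{stretching}
Let $\Lambda>1$. There exist integers $m,\nu\ge1$ and $q\ge2$, a bounded $1$-Lipschitz function $\iota_0:\R^2\to\R^m$, a bounded
Lipschitz mapping $T:\R^m\to\mc{CC}(\R^m)$, an open set $O\subset\R^m$ and a smooth function
\[\varpi:O\to\mc N,\quad\varpi(w)=(x(w),A(w)),\]
whose derivative has operator norm $\|D\varpi\|\le2$, such that the following statements hold.
\begin{itemize}
\item[a)] We have $(1+(\Lip T)^2)^{\nu/2}\le2q^\nu$.
\item[b)] If $x_0\in\R^2$, $w_0=\iota_0(x_0)$ and $w_{j+1}\in T(w_j)$ for $0\le j<\nu$, then $w_0,\ldots,w_\nu\in O$ and
\[
x(w_0)=x_0\bmod\Z^2,\quad\dist_{\T^2}\big(x(w_{j+1}),q\,x(w_j)\big)\le\tfrac18,\quad A(w_\nu)\in\mc A^*_\Lambda.
\]
\end{itemize}
\end{lemma}

\begin{proof}
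\emph{The embedding.}
Let $\mc A'$ be a compact neighborhood of $\mc A_\Lambda$ in $GL^+$, and let $\mc A''$ be a compact neighborhood of $\mc A'$.
A relatively compact open neighborhood $\mc N'$ of $\T^2\times\mc A''$ in $\mc N$ can be regarded as an open subset of a
six-dimensional torus with a smooth metric. By Nash's theorem, there is a smooth isometric embedding $\iota:\mc N'\to\R^m$.
The projection of a tubular neighborhood $O$ of $\iota(\mc N')$ yields a smooth function $\varpi:O\to\mc N'$ with
$\varpi\circ\iota=\mathrm{id}$ and $\|D\varpi\|=1$ on $\iota(\mc N')$. After shrinking $O$, we have $\|D\varpi\|\le2$. Set
\[\iota_0(x):=\iota(x\bmod\Z^2,I)\quad\text{and}\quad\Sigma:=\iota(\T^2\times\mc A').\]

We let $\nu$ be large and put $\epsilon:=\nu^{-1}\ln\Lambda$. In this proof, the constants $C$ and $C_1$ and those implied by the
symbol $\mc O$ depend only on the objects fixed in the preceding paragraph, and not on $\nu$ or $q$. On a fixed neighborhood of
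the compact set $\Sigma$, we have
\begin{equation}\label{tube}
\|D\varpi(w)\|\le1+C\dist(w,\Sigma).
\end{equation}
For $(x,A)\in\T^2\times\mc A''$, we define
\begin{align*}
g(x,A,\phi)&:=\big(x+\epsilon A^{-1}e_\phi,\ (I+\epsilon P_\phi)A\big)\in\mc N',\\
K(x,A)&:=\co\{\iota(g(x,A,\phi)):\phi\in\R\}\in\mc{CC}(\R^m).
\end{align*}
The sets $K(x,A)$ are bounded by $C$, and they are $C$-Lipschitz with respect to $A$.

\medskip

\emph{Dependence on $x$.} We claim that
\begin{equation}\label{key}
d_H(K(x,A),K(x+h,A))\le|Ah|\quad\text{for all}\ h\in\R^2.
\end{equation}
Given any initial angle $\phi(0)$, solve $\dot\phi=-2\langle Ah,e^\perp_\phi\rangle$ on $[0,1]$, and write
$Ah=v_1e_\phi+v_2e_\phi^\perp$ along the solution. The curve $t\mapsto g(x+th,A,\phi(t))$ has the velocity
\[
\Big(A^{-1}\big(v_1e_\phi+(1-2\epsilon)v_2e_\phi^\perp\big),\ -2\epsilon v_2(\partial_\phi P_\phi)A\Big).
\]
The matrix $\partial_\phi P_\phi$ is orthogonal, and the metric \eqref{metric} is evaluated at the matrix $(I+\epsilon P_\phi)A$.
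Hence the squared speed equals
\[
v_1^2+\big((1+\epsilon)^2(1-2\epsilon)^2+4\epsilon^2|A|^2\big)v_2^2.
\]
If $\epsilon\le\frac12$ and $4\epsilon|A|^2\le1$, the coefficient of $v_2^2$ is at most $(1-\epsilon)+\epsilon=1$, so that the curve has length at most $|Ah|$.
As $\iota$ preserves lengths, every generating point of $K(x,A)$ lies within distance $|Ah|$ of a generating point of $K(x+h,A)$.
Estimate \eqref{key} follows by symmetry and Lemma \ref{elementary}a).

\medskip

\emph{The points of $K(x,A)$.} Let $A\in\mc A_\Lambda$ and $w\in K(x,A)$. By Taylor's formula,
\[
\iota(g(x,A,\phi))=\iota(x,A)+\epsilon D\iota(x,A)(A^{-1}e_\phi,P_\phi A)+\mc O(\epsilon^2).
\]
Taking a convex combination and using Taylor's formula again, we find a vector $e$ with $|e|\le1$ and a symmetric positive
semidefinite matrix $P$ with trace one such that
\[
\big|w-\iota\big(x+\epsilon A^{-1}e,(I+\epsilon P)A\big)\big|\le C_1\epsilon^2.
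\]
For small $\epsilon$, it follows that $w\in O$ and
\begin{equation}\label{one:step}
\begin{gathered}
\dist(w,\Sigma)\le C_1\epsilon^2,\qquad x(w)=x+\mc O(\epsilon),\\
A(w)=\big(I+\epsilon P+\mc O(\epsilon^2)\big)A.
\end{gathered}
\end{equation}

\medskip

\emph{Statement a).} Let $\chi:\R^m\to[0,1]$ be $C\epsilon^{-2}$-Lipschitz with $\chi(w)=1$ if $\dist(w,\Sigma)\le C_1\epsilon^2$ and
$\chi(w)=0$ if $\dist(w,\Sigma)\ge2C_1\epsilon^2$. For small $\epsilon$, the support of $\chi$ lies in $O$, and $A(w)$ is an interior point
of $\mc A''$ for all $w$ in this support. We choose an integer $q\ge\epsilon^{-4}$ and set
\[
T(w):=\chi(w)K(q\,x(w),A(w)),
\]
with $T(w):=\{0\}$ where $\chi$ vanishes. By \eqref{metric} and \eqref{key}, the pointwise Lipschitz constant of
$w\mapsto K(q\,x(w),A(w))$ is at most $(q+C)\|D\varpi(w)\|$. Using \eqref{tube}, we obtain
\[
\Lip T\le(q+C)(1+C\epsilon^2)+C\epsilon^{-2},
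\]
and hence $(1+(\Lip T)^2)^{1/2}\le q(1+C\epsilon^2)$. Since $\nu\epsilon^2\to0$ as $\nu\to\infty$, statement a) holds for large $\nu$.

\medskip

\emph{Statement b).} We have $\chi(w_0)=1$ and $A(w_0)=I$. Suppose that $\chi(w_j)=1$ and $A(w_j)\in\mc A_\Lambda$. Then
\eqref{one:step} applies to $w=w_{j+1}$, $x=q\,x(w_j)$ and $A=A(w_j)$. It shows that $\chi(w_{j+1})=1$, that $x(w_{j+1})$ is within
distance $\frac18$ of $q\,x(w_j)$, and that $A(w_{j+1})$ arises from $A(w_j)$ by multiplication with a matrix whose singular values lie in
$[1-C\epsilon^2,1+\epsilon+C\epsilon^2]$ and whose determinant is at least $1+\epsilon-C\epsilon^2$. As $\nu\to\infty$, we have
\[
(1-C\epsilon^2)^\nu\to1\quad\text{and}\quad(1+\epsilon\pm C\epsilon^2)^\nu\to\Lambda.
\]
For large $\nu$, induction therefore gives $A(w_j)\in\mc A_\Lambda$ for all $j\le\nu$ and $\det A(w_\nu)\ge\Lambda/2$.
\end{proof}

Let $W:=[-\frac12,\frac12]^2$, let $\Di\subset\R^2$ be the closed unit disc, and let $o:=(0,0,-1)\in S^2$. It is essential in the next
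lemma that $C_0$ does not depend on $k$.

\begin{lemma}\label{bubbles}
There is a constant $C_0\ge1$ such that for every odd $k\in\N$, there exist $\Lambda>1$ and Lipschitz functions
$\Theta:W\times\Di\to S^2$ and $u:\mc A_\Lambda^*\to\Di$ with the following properties.
\begin{itemize}
\item[a)] We have $\Theta=o$ on $\partial W\times\Di$, and $\Theta(\cdot,0):W/\partial W\to S^2$ has degree $\pm k$.
\item[b)] For all $A\in\mc A^*_\Lambda$ and $x,x'\in W$, we have
\[|\Theta(x,u(A))-\Theta(x',u(A))|\le C_0|A(x-x')|.\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The function $\Theta$ on the boundary.}
Define $\beta:\R^2\to S^2$ by $\beta(re_\phi):=(\sin(\pi r)e_\phi,\cos(\pi r))$ for $0\le r\le1$, and by $\beta:=o$ outside $\Di$.
We stack $k$ thin copies of $\beta$ by setting
\[
\Theta_0(x):=\beta(8x_1,8kx_2-2j)\quad\text{if}\ |8kx_2-2j|\le1,\ j\in\Z,\ |j|\le\tfrac{k-1}2,
\]
and $\Theta_0(x):=o$ otherwise. This function is Lipschitz, it equals $o$ outside $[-\frac18,\frac18]^2$, it has degree $\pm k$, and it is
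$8\pi$-Lipschitz with respect to $x_1$. Let $R_\phi$ denote the rotation by $\phi$, both in $\R^2$ and about the third axis in $\R^3$.
Since $\Theta_0(-x)=R_\pi\Theta_0(x)$, the formula
\[
\Theta(x,e_{2\phi}):=R_\phi\Theta_0(R_{-\phi}x)
\]
defines a Lipschitz function on $W\times\partial\Di$. We also set $\Theta:=o$ on $\partial W\times\Di$. Then $\Theta$ is defined on the
topological three-sphere $\partial(W\times\Di)$, and it represents an element of $\pi_3(S^2)\cong\Z$.

Fix, independently of $k$, a Lipschitz function $\omega:[0,1]^3\to S^2$ that equals $o$ on the boundary of the cube and represents a generator
of $\pi_3(S^2)$. On $W'\times\partial\Di$ with $W':=[\frac14,\frac12]^2$, we have $\Theta=o$. For a closed arc $J\subset\partial\Di$, we may
therefore replace $\Theta$ on $W'\times J$ by a copy of $\omega$, identifying $W'$ with $[0,1]^2$ and $J$ with $[0,1]$. This changes the homotopy
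class by $1$ or $-1$, according to the orientation given to $J$. After finitely many such modifications on disjoint arcs, $\Theta$ is
null-homotopic. The copies of $\omega$ are $4\Lip\omega$-Lipschitz in $x$, however short the arcs are. Extending $\Theta$ by $o$ for
$x\notin W$, we thus have
\begin{equation}\label{directional}
|\Theta(x+te_\phi,e_{2\phi})-\Theta(x,e_{2\phi})|\le c_0|t|\quad\text{for all}\ x\in\R^2,\ t,\phi\in\R,
\end{equation}
with $c_0:=\max\{8\pi,4\Lip\omega\}$.

\medskip

\emph{Statement a).} Being null-homotopic, $\Theta$ extends continuously to $W\times\Di$ with values in $S^2$. We approximate the extension
uniformly by an $\R^3$-valued Lipschitz function with the same boundary values and normalize it. This gives an $L$-Lipschitz extension
$\Theta:W\times\Di\to S^2$ with some $L\ge1$. The degree of $\Theta(\cdot,v)$ does not depend on $v\in\Di$, and it equals $\pm k$ for
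$v\in\partial\Di$ outside the arcs.

\medskip

\emph{Statement b).} Put $\Lambda:=18L^2$. Every $A\in\mc A_\Lambda^*$ satisfies $s_1(A)s_2(A)\ge9L^2$, so that $s_2(A)\ge3L$.
If $s_1(A)<3L$, then the smaller eigenvalue of $A^TA$ is simple. Its eigenvector $e_{\phi}$ is determined up to sign, and $e_{2\phi}$ depends
smoothly on $A$. With a Lipschitz function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,L]$ and $0$ on $[2L,\infty)$, we set
\[u(A):=\chi(s_1(A))\,e_{2\phi},\]
and $u(A):=0$ if $s_1(A)\ge2L$. The function $u$ is locally Lipschitz on a compact set and hence Lipschitz.

If $s_1(A)\ge L$, then b) holds with constant one, because $L|x-x'|\le|A(x-x')|$. If $s_1(A)<L$, then $u(A)=e_{2\phi}$. Writing
$x-x'=h_1e_\phi+h_2e_\phi^\perp$ and using \eqref{directional}, $s_1(A)\ge\frac12$ and $s_2(A)\ge L$, we find
\[
|\Theta(x,u(A))-\Theta(x',u(A))|\le c_0|h_1|+L|h_2|\le(2c_0+1)|A(x-x')|.
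\]
Hence $C_0:=2c_0+1$ has the desired property.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem \ref{degree:theorem}]
Choose an odd $k\ge(48C_0)^2\Gamma$. Let $\Lambda$, $\Theta$ and $u$ be given by Lemma \ref{bubbles}, and apply Lemma \ref{stretching} with this
$\Lambda$. The chain will have length $n:=\nu+2$.

\medskip

\emph{The first $\nu+1$ mappings.} For $y\in\R^3$, let $p=(p_1,p_2,p_3):=\Proj(2y,B(1))$, so that $p=y/|y|$ if $|y|\ge\frac12$, and set
\[
T_1(y):=\{(p,\iota_0(p_1,p_2))\},\qquad L_1:=3.
\]
The next mappings apply $T$ and record the history. For $0\le j<\nu$ and $z=(p,w_0,\ldots,w_j)\in E_{j+1}:=\R^3\times(\R^m)^{j+1}$, we set
\[
T_{j+2}(z):=\{\Proj(z,B(R_0))\}\times T(w_j),\qquad L_{j+2}:=(1+(\Lip T)^2)^{1/2}.
\]
The projection only serves to make $T_{j+2}$ bounded. As $\iota_0$ and $T$ are bounded, we can choose $R_0$ so large that it has no effect on the
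points generated by $T_1,\ldots,T_{j+1}$. Starting from $|y|\ge\frac12$, we therefore arrive in the compact set
$Z\subset E_{\nu+1}:=\R^3\times(\R^m)^{\nu+1}$ of all
\[
z=(p,w_0,\ldots,w_\nu)\quad\text{with}\quad p\in S^2,\quad w_0=\iota_0(p_1,p_2),\quad w_{j+1}\in T(w_j).
\]
For $z\in Z$, let $h_j\in\R^2$ be the shortest representative of $x(w_{j+1})-q\,x(w_j)\in\T^2$. By Lemma \ref{stretching}b), we have $|h_j|\le\frac18$,
so that $h_j$ depends continuously on $z$. The continuous function
\[
X(z):=(p_1,p_2)+\sum_{j=0}^{\nu-1}q^{-j-1}h_j\in\R^2
\]
satisfies
\begin{equation}\label{lift}
|X(z)-(p_1,p_2)|\le\tfrac18\quad\text{and}\quad q^\nu X(z)=x(w_\nu)\bmod\Z^2.
\end{equation}

\medskip

\emph{The last mapping.} Let $Q=4N+2$ with a large $N\in\N$. Define $\Theta_Q:\R^2\times\Di\to S^2$ by
\[
\Theta_Q(x,v):=\Theta(x-j,v)\quad\text{if}\ x\in j+W,\ j\in\Z^2,\ |j_1|,|j_2|\le N,
\]
and by $\Theta_Q(x,v):=o$ if $x\notin[-\frac Q4,\frac Q4]^2$. This function consists of $Q^2/4$ copies of $\Theta$. It has the same Lipschitz
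constant in $v$ as $\Theta$, and it satisfies the estimate in Lemma \ref{bubbles}b) for all $x,x'\in\R^2$. For $z\in Z$, we set
\begin{equation}\label{Psi}
\Psi(z):=\begin{cases}\Theta_Q\big(QX(z),u(A(w_\nu))\big),&p_3\ge0,\\ o,&p_3<0.\end{cases}
\end{equation}
If $p_3\le\frac12$, then $\Psi(z)=o$. Indeed, for $0\le p_3\le\frac12$, estimate \eqref{lift} shows that $X(z)\notin[-\frac14,\frac14]^2$.

By compactness of $Z$, continuity of $X$, the identity in \eqref{lift} and the bound $\|D\varpi\|\le2$, there is $\epsilon_0\in(0,\frac12)$,
independent of $Q$, such that all $z,z'\in Z$ with $|z-z'|<\epsilon_0$ satisfy
\begin{align*}
q^\nu|A(w_\nu)(X(z)-X(z'))|&\le3|w_\nu-w_\nu'|,\\
|A(w_\nu)-A(w_\nu')|&\le2|w_\nu-w_\nu'|.
\end{align*}
For such points, either $\Psi(z)=\Psi(z')=o$, or the first line of \eqref{Psi} applies to both of them. Hence
\[
|\Psi(z)-\Psi(z')|\le\big(3C_0Qq^{-\nu}+2\Lip\Theta\,\Lip u\big)|z-z'|.
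\]
If $|z-z'|\ge\epsilon_0$, then $|\Psi(z)-\Psi(z')|\le2\epsilon_0^{-1}|z-z'|$. For sufficiently large $Q$, the function $\Psi$ is therefore
Lipschitz with constant $L_n:=4C_0Qq^{-\nu}\ge1$. We extend it by Kirszbraun's theorem and compose the extension with the projection onto $B(1)$ to
obtain a single-valued mapping $T_n$. By Lemma \ref{stretching}a), we have $\Pi\le24C_0Q$, so that
\[
D:=kQ^2/4\ge\Gamma\Pi^2.
\]

\medskip

\emph{The degree, special case.} Suppose that $y_i\in T_i(y_{i-1})$ on $S^2$ for all $i$. Then $z:=y_{n-1}$ takes values in $Z$, its first
component is $p=y_0/|y_0|$, and $y_n=\Psi(z)\in S^2$. In \eqref{Psi}, replace $X(z)$ by $(1-t)X(z)+t(p_1,p_2)$ and $u(A(w_\nu))$ by
$(1-t)u(A(w_\nu))$, where $t\in[0,1]$. The estimate in \eqref{lift} persists, so the resulting function still equals $o$ where $p_3\le\frac12$.
We thus obtain a homotopy from $y_n$ to $\Psi_1\circ p$, where
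\[
\Psi_1(p):=\begin{cases}\Theta_Q(Q(p_1,p_2),0),&p_3\ge0,\\ o,&p_3<0.\end{cases}
\]
The function $\Psi_1:S^2\to S^2$ consists of $Q^2/4$ equally oriented copies of $\Theta(\cdot,0)$. Its degree is $\pm D$, and
$|\deg y_n|=D|\deg y_0|$ follows.

\medskip

\emph{The degree, general case.} Set $\hat y_0:=y_0$ and $\hat y_i:=\Proj(y_i,T_i(\hat y_{i-1}))$. These functions are continuous by
Lemma \ref{elementary}b), and
\[|\hat y_i-y_i|\le\kappa+L_i|\hat y_{i-1}-y_{i-1}|.\]
With $\kappa:=1/(2n\Pi)$, we obtain $|\hat y_n-y_n|\le\frac12$. The special case applies to the functions $\hat y_i$. Hence $|\hat y_n|=1$,
$|y_n|\ge\frac12$ and $|\deg y_n|=|\deg\hat y_n|=D|\deg y_0|$.
\end{proof}

\section{Solution families of differential inclusions}\label{section:flows}

The following two theorems are the main results of this paper. The first one concerns the long-time behavior of Lipschitz inclusions, and the
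second one concerns continuous inclusions on arbitrarily short time intervals.

\begin{theorem}\label{long:time}
There is $d\in\N$ such that for every $\tau\in(0,\frac13]$, there exists a globally Lipschitz and $(-1)$-ROSL mapping $F:\R^d\to\mc{CC}(\R^d)$
with $F(0)=\{0\}$ and the following property. If $U$ is any neighborhood of the origin, then every continuous solution family $x$ of $F$ on
$[0,\infty)\times U$ satisfies
\[
\Lip x(j\tau,\cdot)\ge2^{j-1}\quad\text{for all}\ j\in\N.
\]
\end{theorem}

\begin{theorem}\label{short:time}
There are $d\in\N$ and $\alpha\in(0,1)$ such that for every $\gamma\in(0,1)$, there exists a locally $\gamma$-H\"older continuous and $(-1)$-ROSL mapping
$\tilde F:\R^d\to\mc{CC}(\R^d)$ of linear growth with the following property. For all $t^*,K>0$ and every neighborhood $U$ of the origin, no solution
family of $\tilde F$ on $[0,t^*]\times U$ satisfies
\begin{equation}\label{hoelder}
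|x(t,\xi)-x(t,\xi')|\le K|\xi-\xi'|^\alpha\quad\text{for all}\ t\in[0,t^*],\ \xi,\xi'\in U.
\end{equation}
\end{theorem}

\begin{remark}
(i) In both theorems, estimate \eqref{filippov} holds with $l=-1$. The solution map is thus nonexpansive in the Hausdorff distance induced by the
maximum norm, and the distance between reachable sets decays exponentially.

(ii) For a globally Lipschitz mapping, the Steiner selection generates a solution family whose Lipschitz constant grows at most exponentially.
Hence the growth in Theorem \ref{long:time} cannot be faster than exponential, and Theorem \ref{short:time} is false for $\gamma=1$.

(iii) Both theorems extend to all larger dimensions by taking products with the mapping $x\mapsto-x$.
\end{remark}

For the rest of the paper, we fix a chain as in Theorem \ref{degree:theorem} with $\Gamma=64$, and we extend $E_i$, $L_i$ and $T_i$ periodically to
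all $i\in\Z$. We let $M_0\ge1$ be a common bound for the mappings $T_i$, and we define $a_i>0$ by
\begin{equation}\label{scales}
a_0:=1,\qquad a_i=2^{-1/n}L_i^{-1}a_{i-1}\quad\text{for}\ i\in\Z,
\end{equation}
so that $a_{i+n}=a_i/(2\Pi)$.

\begin{proof}[Proof of Theorem \ref{long:time}]
\emph{Step 1: A time-dependent inclusion.}
Let $E:=E_0\times\cdots\times E_{n-1}$. The components $z_i$ of $z\in E$ are indexed modulo $n$. During the time interval $[i-1,i]$, we first damp
$z_i$ and then transfer the content of $z_{i-1}$ to $z_i$ through $T_i$.

Define $\eta\in(0,\frac\pi4)$ by $1-\tan^2\eta=2^{-1/n}$. Let $\theta$ be a smooth nondecreasing function on $[0,1]$ that equals $\eta$ on
$[0,\frac12]$ and $\frac\pi2-\eta$ near $1$. Let $\mu\ge0$ be smooth with compact support in $(0,\frac12)$, and with an integral $M$ so large that
\begin{equation}\label{erase}
2\Pi(M_0+1)e^{-M}\le\kappa.
\end{equation}
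For $i\in\Z$ and $t\in[i-1,i]$, we evaluate $\theta$, $\dot\theta$ and $\mu$ at $t-i+1$, abbreviate $b:=a_{i-1}\cos\theta/\cos\eta$, and consider the
system
\begin{equation}\label{transfer}
\begin{aligned}
\dot z_{i-1}&=-\dot\theta\tan\theta\,z_{i-1},\\
\dot z_i&\in\dot\theta\Big(\frac{2b}{L_i}T_i\Big(\frac{z_{i-1}}b\Big)-\cot\theta\,z_i\Big)-\mu z_i,
\end{aligned}
\end{equation}
with all other components at rest. We write it as $\dot z\in G(t,z)$. The mapping $G:\R\times E\to\mc{CC}(E)$ is locally Lipschitz, because it vanishes
near integer times, and
\begin{equation}\label{self:similar}
G\big(t+n,\tfrac1{2\Pi}z\big)=\tfrac1{2\Pi}G(t,z).
\end{equation}
Each $G(t,\cdot)$ is $0$-ROSL. Indeed, the mapping $z_{i-1}\mapsto2bL_i^{-1}T_i(z_{i-1}/b)$ is $2$-Lipschitz, and every $v\in E$ satisfies
\[
-\tan\theta\,|v_{i-1}|^2+2|v_{i-1}||v_i|-\cot\theta\,|v_i|^2\le0.
\]

\medskip

\emph{Step 2: Its solutions.}
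Consider any solution with $z(0)=(p,0,\ldots,0)$ and $p\in S^2$, and set $y_i:=z_i(i)/a_i$ for $i\ge0$. On $[i-1,i]$, the first line of
\eqref{transfer} gives $z_{i-1}=b\,y_{i-1}$. During the first half of this interval, $z_i$ is multiplied by $e^{-M}$. During the second half,
\[
\frac{d}{dt}(\sin\theta\,z_i)\in\frac{2a_{i-1}}{L_i\cos\eta}\,\dot\theta\sin\theta\cos\theta\ T_i(y_{i-1}).
\]
Since $T_i(y_{i-1})$ is a fixed convex compact set, integration yields
\begin{equation}\label{integrated}
\sin\theta\,z_i(t)\in\sin\eta\,e^{-M}z_i(i-1)+\frac{a_{i-1}(\sin^2\theta-\sin^2\eta)}{L_i\cos\eta}\,T_i(y_{i-1})
\end{equation}
for $t\in[i-\frac12,i]$. At $t=i$, we have $\sin\theta=\cos\eta$, and \eqref{scales} shows that
\[
z_i(i)\in\tan\eta\,e^{-M}z_i(i-1)+a_iT_i(y_{i-1}).
\]
For $1\le i<n$, we have $z_i(i-1)=0$. For $i\ge n$, the component $z_i$ does not grow on $[i-n,i-1]$, so that
$|z_i(i-1)|\le2\Pi a_i|y_{i-n}|$. Using \eqref{erase} and $\kappa\le1$, we obtain by induction that
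\begin{equation}\label{pseudo:orbit}
\dist(y_i,T_i(y_{i-1}))\le\kappa\quad\text{and}\quad|y_i|\le M_0+1\quad\text{for all}\ i\ge1.
\end{equation}
Together with \eqref{integrated}, this provides a number $R>0$, independent of the solution, such that
\begin{equation}\label{apriori}
|z(t)|<R\,(2\Pi)^{-t/n}
\end{equation}
on every interval $[0,t_0]$ on which the solution is defined.

\medskip

\emph{Step 3: An autonomous inclusion.}
By \eqref{self:similar}, the mapping
\[H(t,w):=(2\Pi)^{t/n}G\big(t,(2\Pi)^{-t/n}w\big)\]
is $n$-periodic in $t$, and it is $0$-ROSL in $w$. Let $\chi:E\to[0,1]$ be Lipschitz with $\chi=1$ on $B(2R)$ and $\chi=0$ outside $B(3R)$.
Then $\chi H$ is bounded and globally Lipschitz with some constant $K_0$. We set
\[
\hat H(t,w):=\chi(w)H(t,w)-2K_0\big(w-\Proj(w,B(R))\big).
\]
The function $w\mapsto w-\Proj(w,B(R))$ is monotone, and its derivative is symmetric with eigenvalues at least $\frac12$ outside $B(2R)$. By
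Lemma \ref{elementary}c), the mapping $\hat H(t,\cdot)$ is $0$-ROSL. It coincides with $H(t,\cdot)$ on $B(R)$.

Now put
\[
\delta:=\frac{2\tau}n,\qquad\rho:=\frac{e^{-2\tau}}{2\Pi},\qquad\lambda:=-\frac{\ln\rho}n.
\]
Then $\lambda>\delta$, and $\rho\ge1/(4\Pi)$ because $\tau\le\frac13$. For $\zeta\in E$, define $\Phi(0,\zeta):=\{-2K_0\zeta\}$ and
\[
\Phi(s,\zeta):=s\hat H\big(-\lambda^{-1}\ln s,\ \zeta/s\big)\quad\text{for}\ s>0.
\]
The mapping $\Phi$ is $0$-ROSL in $\zeta$, and $\Phi(\rho s,\rho\zeta)=\rho\,\Phi(s,\zeta)$. It is the sum of the Lipschitz function
$-2K_0(\zeta-\Proj(\zeta,B(Rs)))$ and the mapping $s(\chi H)(-\lambda^{-1}\ln s,\zeta/s)$. The latter is of size $\mc O(s)$ and vanishes for
$|\zeta|\ge3Rs$, so the chain rule bounds the partial derivatives of its support function in every unit direction uniformly.
Hence $\Phi$ is Lipschitz on $[0,\infty)\times E$ with some constant $K_1$.

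We identify $\R\times E$ with $\R^d$, where $d$ does not depend on $\tau$, put $\vartheta:=\delta/K_1$, and define
\[
F_0(r,\zeta):=\{-\lambda r\}\times\big(-\delta\zeta+\Phi(\vartheta|r|,\zeta)\big),\qquad F:=\tfrac2\delta F_0.
\]
For any two points $(r,\zeta)$ and $(r',\zeta')$, we have
\begin{multline*}
-\lambda|r-r'|^2-\delta|\zeta-\zeta'|^2+K_1\vartheta|r-r'||\zeta-\zeta'|\\
\le-\tfrac\delta2\big(|r-r'|^2+|\zeta-\zeta'|^2\big).
\end{multline*}
Thus $F_0$ is $(-\frac\delta2)$-ROSL, and $F$ is $(-1)$-ROSL. Moreover, $F$ is globally Lipschitz with $F(0)=\{0\}$ and $F(\rho x)=\rho F(x)$.

\medskip

\emph{Step 4: The degree.}
For $p\in S^2$, let $\xi(p):=(1/\vartheta,p,0,\ldots,0)$, and let $(r,\zeta)$ be a solution for $F_0$ starting at $\xi(p)$. Then
\[s(t):=\vartheta r(t)=e^{-\lambda t}=e^{-\delta t}(2\Pi)^{-t/n}.\]
As long as $|\zeta|\le Rs$, the function $z(t):=e^{\delta t}\zeta(t)$ solves $\dot z\in G(t,z)$. By \eqref{apriori}, we therefore have
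\begin{equation}\label{cone}
|\zeta(t)|<Rs(t)\quad\text{for all}\ t\ge0,
\end{equation}
and Step 2 applies to $z$. In particular, $\zeta_0(jn)=\rho^jy_{jn}$. The time $jn$ for $F_0$ corresponds to the time $j\tau$ for $F$.

Let $x$ be a continuous solution family of $F$ on $[0,\infty)\times U$, and choose $m\in\N$ with $\rho^m\xi(S^2)\subset U$. For each $p\in S^2$, the
function $\rho^{-m}x(\cdot,\rho^m\xi(p))$ is a solution for $F$ starting at $\xi(p)$. The associated points $y_i(p)$ depend continuously on $p$ and
satisfy \eqref{pseudo:orbit}, and $y_0(p)=p$. Repeated application of Theorem \ref{degree:theorem} gives
\begin{equation}\label{degrees}
|y_{jn}|\ge\tfrac12\quad\text{and}\quad|\deg y_{jn}|=D^j\quad\text{for all}\ j\in\N.
\end{equation}
Since $\Lip y_{jn}\le\rho^{-j}\Lip x(j\tau,\cdot)$, Lemma \ref{degree:bound}a) implies
\[
\Lip x(j\tau,\cdot)\ge\tfrac12\big(\rho\sqrt D\big)^j\ge\tfrac12\Big(\frac{8\Pi}{4\Pi}\Big)^j=2^{j-1}.\qedhere
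\]
\end{proof}

To prove the second theorem, we accelerate the motion near the origin.

\begin{proof}[Proof of Theorem \ref{short:time}]
We keep the notation of the preceding proof with $\tau=\frac13$. As $D\rho^2\ge4$, there is $\alpha\in(0,1)$ with
\begin{equation}\label{alpha}
D\rho^{2/\alpha}>1.
\end{equation}
It suffices to consider exponents $\gamma$ close to one. Using the norm $\|(r,\zeta)\|_*:=\max\{\vartheta|r|,|\zeta|/R\}$, we set
$\tilde F(0):=\{0\}$ and
\[
\tilde F(x):=\psi(x)F(x),\qquad\psi(x):=2\max\{1,\|x\|_*^{\gamma-1}\}\quad\text{for}\ x\ne0.
\]

\emph{Properties of $\tilde F$.} Near the origin, $\tilde F(x)$ is of size $\mc O(|x|^\gamma)$ and has local Lipschitz constant $\mc O(|x|^{\gamma-1})$.
Far from the origin, it equals $2F$. Hence it is locally $\gamma$-H\"older continuous and has linear growth. We have
$|\sigma(v,F(x))|\le(\Lip F)|x||v|$ and, almost everywhere,
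\[|\langle\nabla\psi(x),v\rangle|\le(1-\gamma)\psi(x)\|v\|_*/\|x\|_*.\]
With a constant $C$ independent of $\gamma$, it follows that
\[
\langle\nabla_x\sigma(v,\tilde F(x)),v\rangle\le\psi(x)\big(-1+C(1-\gamma)\big)|v|^2\le-|v|^2
\]
if $C(1-\gamma)\le\frac12$. By Lemma \ref{elementary}c), the mapping $\tilde F$ is $(-1)$-ROSL.

\medskip

\emph{The change of time.} Let $x$ be a solution for $\tilde F$ on $[0,t^*]$ starting at $\rho^m\xi(p)$. As long as $x\neq0$, the new time
$\tilde t:=\int_0^t\psi(x(t'))\,dt'$ turns $x$ into a solution for $F$. By \eqref{cone}, this solution satisfies $\|x\|_*=\rho^{m+\tilde t/\tau}$.
Consequently,
\[
t=\frac12\int_0^{\tilde t}\rho^{(1-\gamma)(m+t'/\tau)}\,dt'.
\]
This relation is the same for all $p\in S^2$ and all solutions. If $m$ is large, the right-hand side is less than $t^*/2$ for every $\tilde t\ge0$.
Since $x$ stays away from the origin while $\tilde t$ is bounded, the new time runs through all of $[0,\infty)$ before the time $t^*$ is reached.

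\medskip

\emph{The contradiction.} Suppose that a solution family of $\tilde F$ satisfies \eqref{hoelder}, and fix $m$ so large that the above applies and
$\rho^m\xi(S^2)\subset U$. After the change of time, we obtain a continuous solution family of $F$ on $[0,\infty)\times\rho^m\xi(S^2)$ that satisfies
the same estimate at all times. The functions $y_{jn}$ from Step 4 satisfy \eqref{degrees} and
\[
|y_{jn}(p)-y_{jn}(p')|\le K'\rho^{-j}|p-p'|^\alpha
\]
with $K'\ge1$ independent of $j$. By Lemma \ref{degree:bound}b), the sequence $D^j\rho^{2j/\alpha}$ is bounded, which contradicts \eqref{alpha}.
\end{proof}

We return to the question of Rieger and Weth. For $k=0$, the next result excludes one-sided Lipschitz selections, and hence parameterizations.
For $k>0$, it excludes representations by one-sided Lipschitz systems with additional states.

\begin{corollary}
Let $k\ge0$ and $l\in\R$, and let $f=(f_1,f_2):\R^d\times\R^k\to\R^d\times\R^k$ be a function, not necessarily continuous, that is $l$-one-sided
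Lipschitz with respect to some scalar product on $\R^{d+k}$.
\begin{itemize}
\item[a)] If $F$ is the mapping from Theorem \ref{long:time} and $f_1(x,w)\in F(x)$ for all $(x,w)$, then $l\ge\tau^{-1}\ln2$.
\item[b)] If $\tilde F$ is the mapping from Theorem \ref{short:time}, then $f_1(x,w)\notin\tilde F(x)$ for some $(x,w)$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $l\,\mathrm{id}-f$ is monotone and everywhere defined on a finite-dimensional space, so $f$ is locally bounded. The regularization
\[\bar f(z):=\bigcap_{\epsilon>0}\overline{\co}\,f(z+B(\epsilon))\]
is upper semicontinuous with convex compact images, and the one-sided Lipschitz inequality holds for all pairs of points of its graph. By
\cite[Section 2.1]{Aubin:Cellina:84} and Gronwall's lemma, the inclusion $\dot z\in\bar f(z)$ has unique solutions on $[0,\infty)$, and they are
$Ce^{lt}$-Lipschitz in the initial value.

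If $f_1$ takes values in a continuous mapping with convex compact images, then so does the first component of $\bar f$. The first components of the
solutions starting at $(\xi,0)$ then form a $Ce^{lt}$-Lipschitz solution family of this mapping. Statements a) and b) now follow from
Theorems \ref{long:time} and \ref{short:time}.
\end{proof}

\section{Selections of inverses}\label{section:inverses}

Let $V$ be a separable Hilbert space. In \cite{Rieger:Weth}, a mapping $F$ is called compactly upper hemicontinuous (c-uhc) if
\[\limsup_{k\to\infty}\sigma(v,F(x^k))\le\sigma(v,F(x))\quad\text{for all}\ v\in V\]
whenever $x^k\rightharpoonup x$. It is shown in \cite[Section 5]{Rieger:Weth} that if $F$ has closed bounded convex images and is c-uhc, bounded on bounded
sets and $l$-ROSL with $l<0$, then $F^{-1}$ has nonempty images and is $-\frac1l$-Lipschitz. This stability is not inherited by any choice of solutions.

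\begin{theorem}\label{inverse}
There exist a separable Hilbert space $V$, numbers $l<0$ and $\alpha\in(0,1)$, and a globally Lipschitz, c-uhc and $l$-ROSL mapping $F:V\to\mc{CC}(V)$
such that $F^{-1}$ has no $\alpha$-H\"older continuous selection, and in particular no Lipschitz selection, on any neighborhood of the origin.
\end{theorem}

\begin{proof}
\emph{The mapping.} Let $V$ be the Hilbert sum of the spaces $E_i$ with $i\ge0$. Using the numbers $a_i$ from \eqref{scales}, we set
\[
S(x):=\{0\}\times\prod_{i\ge1}a_iT_i(x_{i-1}/a_{i-1}),\qquad F(x):=S(x)-x.
\]
The mappings $T_i$ are uniformly bounded, and $\sum_{i\ge0}a_i^2<\infty$. Therefore, the images of $S$ are convex and compact, and
$d_H(S(x^k),S(x))\to0$ whenever $x^k\rightharpoonup x$. This shows that $F$ is c-uhc. By \eqref{scales}, the mapping $S$ is $2^{-1/n}$-Lipschitz, so that $F$ is
Lipschitz and $l$-ROSL with $l:=2^{-1/n}-1<0$.

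\medskip

\emph{Selections of $F^{-1}$.} As $D\ge64\Pi^2$, there is $\alpha\in(0,1)$ with $D>(2\Pi)^{2/\alpha}$. Suppose that $f$ is an $\alpha$-H\"older continuous selection
of $F^{-1}$ on a neighborhood of the origin. For $m\ge1$ and $p\in S^2$, let $v(p)\in V$ have the component $-2a_{mn}p$ at the index $mn$ and no other nonzero
component. We fix $m$ so large that $f$ is defined on $v(S^2)$, and we set $y_i(p):=f(v(p))_i/a_i$.

The inclusion $f(v(p))+v(p)\in S(f(v(p)))$ implies
\[
y_{mn}(p)\in2p+B(1)\quad\text{and}\quad y_i(p)\in T_i(y_{i-1}(p))\quad\text{for}\ i>mn.
\]
Thus $|y_{mn}|\ge1$ and $\deg y_{mn}=1$. By Theorem \ref{degree:theorem}, we have $|y_{(m+j)n}|\ge\frac12$ and $|\deg y_{(m+j)n}|=D^j$ for all $j\in\N$.
On the other hand, $y_{(m+j)n}$ is $\alpha$-H\"older continuous with constant $K(2\Pi)^j$, where $K\ge1$ does not depend on $j$.
Lemma \ref{degree:bound}b) yields $D\le(2\Pi)^{2/\alpha}$, which is a contradiction.
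\end{proof}

\begin{remark}
(i) The mapping $F$ itself has a Lipschitz selection, because the spaces $E_i$ have bounded dimension and the Steiner point can be taken in each
component. The loss of regularity in Theorem \ref{inverse} is caused by the inversion.

(ii) The dimension $d$ obtained in Section \ref{section:flows} is large, the exponents $\alpha$ are close to one, and we have not estimated either of them.
Our arguments do not decide whether H\"older selections with some small exponent always exist, or whether the space $V$ in Theorem \ref{inverse} can be
finite-dimensional.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aubin:Cellina:84}
J.-P. Aubin and A.~Cellina.
\newblock {\em Differential Inclusions}.
\newblock Springer, Berlin, 1984.

\bibitem{Aubin:Frankowska:90}
J.-P. Aubin and H.~Frankowska.
\newblock {\em Set-Valued Analysis}.
\newblock Birkh\"auser, Boston, 1990.

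\bibitem{Baier:Farkhi:13}
R.~Baier and E.~Farkhi.
\newblock Regularity of set-valued maps and their selections through set differences. Part 2: One-sided Lipschitz properties.
\newblock {\em Serdica Math. J.}, 39(3--4):391--422, 2013.

\bibitem{Beyn:Rieger:10}
W.-J. Beyn and J.~Rieger.
\newblock The implicit Euler scheme for one-sided Lipschitz differential inclusions.
\newblock {\em Discrete Contin. Dyn. Syst. Ser. B}, 14:409--428, 2010.

\bibitem{Beyn:Rieger:15}
W.-J. Beyn and J.~Rieger.
\newblock An iterative method for solving relaxed one-sided Lipschitz algebraic inclusions.
\newblock {\em J. Optim. Theory Appl.}, 164(1):154--172, 2015.

\bibitem{Donchev:96}
T.~Donchev.
\newblock Qualitative properties of a class of differential inclusions.
\newblock {\em Glas. Mat. Ser. III}, 31(51)(2):269--276, 1996.

\bibitem{Donchev:Farkhi:98}
T.~Donchev and E.~Farkhi.
\newblock Stability and Euler approximation of one-sided Lipschitz differential inclusions.
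\newblock {\em SIAM J. Control Optim.}, 36(2):780--796, 1998.

\bibitem{EMR:19}
A.~Eberhard, B.S. Mordukhovich, and J.~Rieger.
\newblock Explicit formula for preimages of relaxed one-sided Lipschitz mappings with negative Lipschitz constants.
\newblock arXiv:1902.01498, 2019.

\bibitem{Gromov:78}
M.~Gromov.
\newblock Homotopical effects of dilatation.
\newblock {\em J. Differential Geom.}, 13:303--310, 1978.

\bibitem{Hatcher:02}
A.~Hatcher.
\newblock {\em Algebraic Topology}.
\newblock Cambridge University Press, Cambridge, 2002.

\bibitem{Kirszbraun:34}
M.D. Kirszbraun.
\newblock \"Uber die zusammenziehende und Lipschitzsche Transformationen.
\newblock {\em Fund. Math.}, 22:77--108, 1934.

\bibitem{Nash:54}
J.~Nash.
\newblock $C^1$ isometric imbeddings.
\newblock {\em Ann. of Math.}, 60:383--396, 1954.

\bibitem{Nash:56}
J.~Nash.
\newblock The imbedding problem for Riemannian manifolds.
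\newblock {\em Ann. of Math.}, 63:20--63, 1956.

\bibitem{Rieger:Weth}
J.~Rieger and T.~Weth.
\newblock On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces.
\newblock arXiv:1501.00380, 2015. Published as: Localized solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces,
{\em SIAM J. Optim.}, 26(1):227--246, 2016. Section numbers refer to the preprint.

\end{thebibliography}

\end{document}
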